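\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sQ}{\mathsf{Q}}
\title{\bf The Value of Overlapping Information in Stochastic Linear Quadratic Stackelberg Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study open-loop stochastic linear quadratic Stackelberg games in which each player observes a subset of $d$ independent Brownian motions. The coefficients are deterministic, the state weights are nonnegative and the control weights are uniformly positive. We ask how the two equilibrium costs can depend on the two subsets. A pair of positive functions occurs in this way if and only if three conditions hold: the leader's cost is nonincreasing in her own information, information that is worthless to her does not affect the follower, and two sets of noises that are each as good for her as their union may be replaced by their overlap. Constant coefficients and control independent diffusions suffice, in a state dimension exponential in $d$. If the leader's cost is strictly decreasing in her information, the pair is realized exactly with a scalar state and scalar controls, using piecewise constant coefficients and control dependent diffusions. The results are applied to the choice of information by a principal and an agent.

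\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg differential game, linear quadratic control, overlapping information, value of information, multiplicative noise

\section{Introduction}

We write $[d]=\{1,\dots,d\}$, where $d\geq1$. For sets, $|S|$ is the cardinality, $S\triangle S'$ is the symmetric difference, and $\subset$ allows equality. The Euclidean scalar product is $\langle\cdot,\cdot\rangle$, transposition is $\top$, and $\|\xi\|=(\E|\xi|^2)^{1/2}$ for a random variable $\xi$. The leader is ``she'' and the follower is ``he''.

\subsection{Motivation}

Our question already arises in one dimension.

{\it Example 1.1:} (Sharing information) A principal and an agent try to remove a deficit $x(\cdot)$. The effects of the agent's effort $u_1(\cdot)$ and of the principal's effort $u_2(\cdot)$ are disturbed by three independent Brownian motions:
\begin{equation}\label{example}
dx=\big[B_0(t)u_1+C_0(t)u_2\big]dt+\sum_{j=1}^3\big[B_j(t)u_1+C_j(t)u_2\big]dW_j,\qquad x(0)=1.
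\end{equation}
Each party pays a quadratic cost for the deficit and for that party's own effort. The principal commits to her plan first. As in the game of Shi, Wang and Xiong \cite{SWX}, the agent observes $W_1,W_3$ and the principal observes $W_2,W_3$.

Why should their information overlap only in part? Either party could disclose the private noise, or they could pool everything. There are $64$ ways to distribute the three noises between them, and hence $128$ equilibrium costs. One would like to know which relations among these numbers are forced by the linear quadratic (LQ) structure. Does a larger overlap help at least one player? Are different noises always complements, or always substitutes? Is there a bound on the harm that information can do?

\subsection{Problem formulation}

Let $W_1,\dots,W_d$ be independent standard Brownian motions. For $S\subset[d]$, let $\G^S_t$ be the augmented filtration generated by $W_j$, $j\in S$, and put $\mathcal F_t=\G^{[d]}_t$. The $\mathbb R^n$-valued state satisfies
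\begin{equation}\label{state}
\left\{
\begin{aligned}
dx&=\big[A_0x+B_0u_1+C_0u_2\big]dt+\sum_{j=1}^d\big[A_jx+B_ju_1+C_ju_2\big]dW_j,\quad t\in[0,T],\\
x(0)&=x_0\in\mathbb R^n.
\end{aligned}
\right.
\end{equation}
The follower ($i=1$) and the leader ($i=2$) have the cost functionals
\begin{equation}\label{cost}
J_i(u_1,u_2)=\E\bigg[\int_0^T\big(\langle Q_ix,x\rangle+\langle N_iu_i,u_i\rangle\big)dt+\langle G_ix(T),x(T)\rangle\bigg].
\end{equation}
By a {\it game} we always mean data satisfying the following assumption.

\vspace{1mm}
\noindent{\bf (A1.1)}\quad{\it The coefficients are deterministic, measurable and bounded. The weights are symmetric, $Q_i(\cdot)\geq0$, $G_i\geq0$, and $N_i(\cdot)$ is uniformly positive definite, $i=1,2$.}
\vspace{1mm}

An {\it information structure} is a pair $(S,R)$ of subsets of $[d]$. The follower's control belongs to the Hilbert space $\mathcal U_1^S$ of $\G^S_t$-progressive processes with $\E\int_0^T|u_1|^2dt<\infty$. The leader's control belongs to the analogous space $\mathcal U_2^R$. The structure considered in \cite{SWX} is $d=3$, $S=\{1,3\}$, $R=\{2,3\}$.

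Given $u_2$, the follower minimizes $J_1$ over $\mathcal U_1^S$. Anticipating his response, the leader minimizes $J_2$ over $\mathcal U_2^R$. The resulting Stackelberg equilibrium exists and is unique (Lemma 2.1). We denote its costs by $V_1(S,R)$ and $V_2(S,R)$. The pair of functions $(V_1,V_2)$, defined on all $4^d$ structures, is called the {\it cost table} of the game.

Our problem is to decide which pairs $(f,g)$ of positive functions are cost tables. A linear change of time preserves the table, so the horizon may be chosen freely in each construction.

\subsection{Literature review and the contribution of this paper}

Yong \cite{Yong} treated the stochastic LQ Stackelberg game with controlled diffusions by regarding the leader's problem as the control of a forward-backward system. Shi, Wang and Xiong considered nested information in \cite{SWX16} and overlapping information in \cite{SWX}. Later work covers noisy observations (Zheng and Shi \cite{ZS}, Li et al. \cite{LMFZ}) and several leaders and followers (Si and Shi \cite{SS}). Chang and Xiao \cite{CX} studied Nash games in which the players observe different Brownian motions. The aim of these papers is to compute an equilibrium for a prescribed information structure.

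That information may do harm is classical; see Hirshleifer \cite{Hir}, Ba\c{s}ar and Ho \cite{BH}, and Bassan et al. \cite{BGSZ}. The problem of describing all possible values of information was studied by Gilboa and Lehrer \cite{GL} for one decision maker, and by Lehrer and Rosenberg \cite{LR} and De Meyer et al. \cite{DLR} for zero-sum Bayesian games. We borrow the form of our question from them. Cover and Van Campenhout \cite{CV} showed that monotonicity is the only restriction on the way in which sets of Gaussian measurements are ordered by their classification errors. These results do not apply to (\ref{state})--(\ref{cost}), where there are two costs, the payoffs cannot be chosen freely, and all interaction passes through a linear state equation. To our knowledge, the cost tables of this game have not been described before.

Our contributions are as follows, always under (A1.1).

(i) Positive functions $(f,g)$ form a cost table if and only if they satisfy the three conditions (C1)--(C3) of Section 2.1. The game can be chosen with constant coefficients and control independent diffusions (Theorem 2.1). With constant coefficients, almost every table requires a state dimension exponential in $d$ (Proposition 2.1).

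(ii) If $f,g$ are positive and $g(S,R)$ is strictly decreasing in $R$, then $(f,g)$ is exactly the table of a game with scalar state and scalar controls, whatever the value of $d$ (Theorem 3.1). This game has piecewise constant coefficients and control dependent diffusions. The proof uses the follower's adjoint process as a second state of the leader, an idea found in Kydland and Prescott \cite{KP} and in \cite{Yong}.

(iii) With additive noise, different noises never interact in the table (Proposition 4.1). In contrast, the coefficients in Example 1.1 can be chosen so that both players prefer overlapping information to complete information by any prescribed factor (Corollary 4.1).

Section 2 contains the characterization and Section 3 the scalar construction. Section 4 returns to the principal and the agent, and Section 5 lists what remains open.

\section{Main results}

We begin with three elementary facts.

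\vspace{1mm}
\noindent{\bf Lemma 2.1}\quad{\it (i) For every $u_2\in\mathcal U_2^{[d]}$ the follower has a unique best response $\Gamma_S(u_2)$. The functional $u_2\mapsto J_2(\Gamma_S(u_2),u_2)$ has a unique minimizer on each $\mathcal U_2^R$.

(ii) For fixed dimensions, horizon and $N_1,N_2$, the table is a locally Lipschitz function of the remaining data, in the supremum norm.

(iii) Suppose that both control spaces split into finite orthogonal sums, and that $J_i(u_1,u_2)=\sum_\alpha J_i^\alpha(u_1^\alpha,u_2^\alpha)$ for $i=1,2$. Then the equilibrium is obtained separately in each summand. It is zero in a summand where both costs are homogeneous quadratic forms.}

\vspace{1mm}
\noindent{\it Proof.}\quad The map from $(u_1,u_2)$ to $(x(\cdot),x(T))$ is continuous and affine between the corresponding $L^2$ spaces. By the standard estimate for linear stochastic differential equations, it depends locally Lipschitz continuously on the data. The quadratic part of $J_1(\cdot,u_2)$ is bounded below by $N_1$, so $\Gamma_S$ is well defined, continuous and affine. The quadratic part of $J_2(\Gamma_S(\cdot),\cdot)$ is bounded below by $N_2$. This gives (i). The equilibrium is computed by inverting these two uniformly coercive operators, which gives (ii). In (iii), first the follower's minimization and then the leader's minimization separate. $\Box$

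\subsection{Restrictions on the cost table}

Let $(f,g)=(V_1,V_2)$ be a cost table, and fix $S$. The functional in Lemma 2.1(i) does not involve $R$, while the space $\mathcal U_2^R$ grows with $R$. Hence:

\vspace{1mm}
\noindent{\bf (C1)}\quad{\it If $R\subset R'$, then $g(S,R)\geq g(S,R')$.}
\vspace{1mm}

If equality holds, the minimizer on $\mathcal U_2^R$ is also the unique minimizer on $\mathcal U_2^{R'}$. The two equilibria then coincide, and we obtain:

\vspace{1mm}
\noindent{\bf (C2)}\quad{\it If $R\subset R'$ and $g(S,R)=g(S,R')$, then $f(S,R)=f(S,R')$.}
\vspace{1mm}

Suppose next that $R$, $R'$ and $R\cup R'$ give the leader the same cost. By the same uniqueness, her optimal control for $R\cup R'$ is adapted to both $\G^R_t$ and $\G^{R'}_t$. Independence gives $\E\big[\E[\,\cdot\,|\G^R_t]\,\big|\,\G^{R'}_t\big]=\E[\,\cdot\,|\G^{R\cap R'}_t]$, so this control belongs to $\mathcal U_2^{R\cap R'}$. Thus:

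\vspace{1mm}
\noindent{\bf (C3)}\quad{\it If $g(S,R)=g(S,R')=g(S,R\cup R')$, then $g(S,R\cap R')$ has the same value.}

\subsection{Construction of a game with a given table}

We now show that there are no other restrictions on positive tables. Take $T=1$. For a nonempty set $U=\{j_1,\dots,j_p\}$, a {\it test of $U$} is the following system with zero initial state and two scalar controls $u,v$, both belonging to one player:
\begin{equation}\label{test}
dw_0=\alpha u\,dt,\qquad dw_l=w_{l-1}dW_{j_l}\ \ (1\leq l<p),\qquad dw_p=w_{p-1}dW_{j_p}+\alpha'v\,dt.
\end{equation}
Its {\it output} is $w_0(1)$, and its cost is $\E[\int_0^1(u^2+v^2)dt+\rho\,w_p(1)^2]$. Here $\alpha,\alpha',\rho$ are positive constants. We call $(u,v)$ {\it reduced} if $u$ is deterministic and $v(t)$ belongs to the $p$th Wiener chaos.

\vspace{1mm}
\noindent{\bf Lemma 2.2}\quad{\it For a player who observes $S$, the least cost of reduced controls with output $y$ is $c^-y^2$ if $U\subset S$, and $c^+y^2$ otherwise. The numbers $c^\pm$ do not depend on $S$. The constants can be chosen so that $c^-$ is arbitrarily small and, at the same time, $c^+$ is arbitrarily large.}

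\vspace{1mm}
\noindent{\it Proof.}\quad By homogeneity take $y=1$. Put $I(t)=\int_0^tw_{p-1}dW_{j_p}$, a $\G^U_t$-martingale in the $p$th chaos. If $U\not\subset S$, then $\E[I(1)|\G^S_1]=0$, so $v=0$ is optimal and
$$
c^+=\min_{w_0(0)=0,\ w_0(1)=1}\int_0^1\Big[\alpha^{-2}\dot w_0^2+\rho\,\frac{(1-t)^{p-1}}{(p-1)!}\,w_0^2\Big]dt.
$$
For fixed $\alpha$ this tends to infinity with $\rho$. Otherwise a sequence of minimizers would be bounded in $H^1$, and a subsequence would converge uniformly to a function that vanishes on $[0,1)$ and equals $1$ at $t=1$.

If $U\subset S$, conditioning $v(t)$ on $\G^U_t$ does not increase the cost, so $c^-$ does not depend on $S$. Take $w_0(t)=t$, and let $v=-I(1-\tau)/(\alpha'\tau)$ on $[1-\tau,1]$ and $v=0$ before. This gives
$$
c^-\leq\alpha^{-2}+\rho\,\|I(1)-I(1-\tau)\|^2+\frac{\|I(1)\|^2}{\alpha'^2\tau}.
$$
It remains to choose $\alpha$, $\rho$, $1/\tau$ and $\alpha'$ large, in this order. $\Box$
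\vspace{1mm}

A test of $\emptyset$ consists of the first equation in (\ref{test}) alone, with cost $\E\int_0^1u^2dt$. For this test we put $c^-=\alpha^{-2}$.

Our game will consist of finitely many tests and one state coordinate that is constantly equal to $1$. Each player pays a positive multiple of the costs of his or her tests, and a nonnegative quadratic form in the outputs and the constant coordinate.

In such a game only reduced controls matter. Indeed, split each $u$ into its mean and a remainder, and each $v$ into its $p$th chaos component and a remainder. These projections preserve admissibility. The reduced parts give a deterministic output and a value of $w_p(1)$ in the $p$th chaos. The remainders give a centered output and a value of $w_p(1)$ orthogonal to the $p$th chaos. By Lemma 2.1(iii), the remainders vanish in equilibrium.

Let now $f,g>0$ satisfy (C1)--(C3). The game is built in four steps.

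\vspace{1mm}
{\bf Step 1.}\quad{\it The follower's outputs identify $S$.} Give the follower one test of each nonempty $U$, with output $a_U$ and with $c_U^-<c_U^+$. Put $\delta=2^{-d}\min f$. Charge him $\delta$ times the sum of his test costs and of the terms $(a_U-1)^2$. The only further term in his cost, added in Step 4, will not depend on his controls.

Write $c_U(S)=c_U^-$ if $U\subset S$, and $c_U(S)=c_U^+$ otherwise. Whatever the leader does, he chooses $a_U=1/(1+c_U(S))$ and pays
\begin{equation}\label{phi}
\varphi(S)\triangleq\delta\sum_{U\neq\emptyset}\frac{c_U(S)}{1+c_U(S)}<\min f.
\end{equation}
There is an affine function $\ell_U$ of $a_U$ whose value at this choice is ${\bf 1}_{U\subset S}$. Put $\ell_\emptyset=1$. For $S'\subset[d]$, the affine function
$$
\chi_{S'}(a)\triangleq\sum_{U\supset S'}(-1)^{|U\setminus S'|}\ell_U
$$
then takes the value ${\bf 1}_{S'=S}$ in equilibrium.

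\vspace{1mm}
{\bf Step 2.}\quad{\it A quadratic program for each row of $g$.} Fix $S'$, and abbreviate $g(S',\cdot)$ to $g(\cdot)$. By (C1) and (C3), the family $\{U\subset R:g(U)=g(R)\}$ is closed under intersection. Let $R^\circ$ be its least element, and let $\mathcal C=\{U:U^\circ=U\}$. Then $\emptyset\in\mathcal C$, $R^\circ\in\mathcal C$, and
\begin{equation}\label{core}
g(U)>g(R)\quad\mbox{whenever }U\in\mathcal C,\ U\subset R,\ U\neq R^\circ.
\end{equation}
Indeed, $g(U)=g(R)$ would give $R^\circ\subset U$, and then $U=U^\circ\subset R^\circ$.

Define a symmetric matrix indexed by $\mathcal C$ by
$$
M_{UU'}=\min\{g(U),g(U')\}-\eta\,{\bf 1}_{\{U\neq U',\ g(U)=g(U')\}}.
$$
Let $\tau_1,\tau_2,\dots$ be the distinct values of $g$ on $\mathcal C$. For $\beta\in\mathbb R^{\mathcal C}$, let $s_l$ be the sum of the $\beta_U$ with $g(U)=\tau_l$. Then
$$
\langle M\beta,\beta\rangle=\sum_{l,l'}\min\{\tau_l,\tau_{l'}\}s_ls_{l'}-\eta\sum_ls_l^2+\eta|\beta|^2.
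$$
The matrix $(\min\{\tau_l,\tau_{l'}\})$ is the covariance of a Brownian motion at distinct positive times, so it is positive definite. We may therefore fix $\eta>0$ so small that $M>0$.

By (\ref{core}), $M_{UR^\circ}=g(R)$ for every $U\in\mathcal C$ contained in $R$. This is the Lagrange condition for the unit vector $\mathbf e_{R^\circ}$ in the problem
\begin{equation}\label{program}
\min\Big\{\langle M\beta,\beta\rangle:\ \sum_U\beta_U=1,\ \ \beta_U=0\mbox{ for }U\not\subset R\Big\}.
\end{equation}
Hence (\ref{program}) has the unique minimizer $\mathbf e_{R^\circ}$ and the value $g(R)$.

\vspace{1mm}
{\bf Step 3.}\quad{\it The leader's cost.} Keep $S'$ fixed. Define an invertible map $\Lambda$ on $\mathbb R^{\mathcal C}$ by $(\Lambda b)_U=b_U$ for $U\neq\emptyset$ and $(\Lambda b)_\emptyset=b_\emptyset-\sum_{U\neq\emptyset}b_U$. Put $\Theta=\Lambda^\top M\Lambda$.

Give the leader one test of each $U\in\mathcal C$, with output $y_U$ and its own constants $c_U^\pm$. Let $D$ be diagonal, with $D_U=c_U^+-c_U^-$ for $U\neq\emptyset$ and with a large entry $D_\emptyset$. By Lemma 2.2 we can arrange that ${\rm diag}(c_U^-)\leq\Theta<D$. Then $\Psi\triangleq(\Theta^{-1}-D^{-1})^{-1}\geq\Theta$. Charge the leader the costs of these tests and the nonnegative terminal cost
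$$
\big\langle(\Psi-{\rm diag}(c_U^-))y,y\big\rangle+D_\emptyset\big(y_\emptyset-\chi_{S'}(a)\big)^2.
$$
If she observes $R$, her least total cost for the outputs $y$ is
\begin{equation}\label{envelope}
\langle\Psi y,y\rangle+D_\emptyset(y_\emptyset-\chi_{S'})^2+\sum_{U\not\subset R}D_Uy_U^2
=\min_b\big[\langle\Psi y,y\rangle+\langle D(y-b),y-b\rangle\big].
\end{equation}
The minimum is over all $b$ with $b_\emptyset=\chi_{S'}$ and $b_U=0$ for $U\not\subset R$.

For fixed $b$, the bracket is minimized by the $y$ satisfying $b=(I+D^{-1}\Psi)y$. Its minimum is $\langle(\Psi^{-1}+D^{-1})^{-1}b,b\rangle=\langle M\Lambda b,\Lambda b\rangle$. Put
$$
\beta^{S'}(y)\triangleq\Lambda(I+D^{-1}\Psi)y.
$$
If $\chi_{S'}=0$, the minimum of (\ref{envelope}) over $y$ is zero, and $\beta^{S'}(y)=0$ at the minimizer. If $\chi_{S'}=1$, Step 2 shows that the minimum is $g(S',R)$ and that $\beta^{S'}(y)=\mathbf e_{R^\circ}$.

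We use separate tests for the different sets $S'$ and add up the costs. By Step 1, $V_2(S,R)=g(S,R)$.

\vspace{1mm}
{\bf Step 4.}\quad{\it The follower's cost.} Write $\mathcal C(S')$ and $y^{S'}$ for the objects attached to $S'$. Add to the follower's terminal cost the term
$$
\sum_{S'}\sum_{U\in\mathcal C(S')}\big[f(S',U)-\varphi(S')\big]\,\beta^{S'}_U(y^{S'})^2.
$$
It is nonnegative by (\ref{phi}). It involves only the leader's outputs, so the equilibrium does not change. Therefore $V_1(S,R)=f(S,R^\circ)$, which equals $f(S,R)$ by (C2).

The game has fewer than $2\cdot4^d$ tests, each with at most $d+1$ state coordinates. Together with Section 2.1, this proves the following characterization.

\vspace{1mm}
\noindent{\bf Theorem 2.1}\quad{\it A pair $(f,g)$ of positive functions on the information structures is the cost table of a game satisfying {\bf (A1.1)} if and only if {\bf (C1)}, {\bf (C2)} and {\bf (C3)} hold. The game can then be chosen with constant coefficients, with $B_j=C_j=0$ for $1\leq j\leq d$, and with $n\leq2(d+1)4^d$.}
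\vspace{1mm}

An exponential dimension cannot be avoided as long as the coefficients are constant.

\vspace{1mm}
\noindent{\bf Proposition 2.1}\quad{\it The tables of all games with constant coefficients and $n\leq2^{d-1}/(d+1)$ form a Lebesgue null subset of $\mathbb R^{2\cdot4^d}$.}

\vspace{1mm}
\noindent{\it Proof.}\quad Normalize $T=1$ and $N_i=I$. The component of $u_1$ in $\bigcap_{j=0}^d\ker B_j$ vanishes in equilibrium, and likewise for $u_2$. We may thus take both control dimensions equal to $(d+1)n$. The number of remaining real parameters is at most
$$
2(d+1)^2n^2+(d+1)n^2+4n^2+n\leq4(d+1)^2n^2\leq4^d.
$$
By Lemma 2.1(ii), for each $n$ the tables form a locally Lipschitz image of a subset of $\mathbb R^{4^d}$. $\Box$

\section{A special case: Scalar state and scalar controls}

Once the coefficients may vary in time, one state is enough. In this section $f,g$ are positive and $g$ is strictly decreasing in its second argument, that is,
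\begin{equation}\label{gap}
\Delta\triangleq\min\big\{g(S,U)-g(S,R):\ S\subset[d],\ U\subsetneq R\subset[d]\big\}>0.
\end{equation}
We look for a game of the form
\begin{equation}\label{scalar}
dx=\big[B_0u_1+C_0u_2\big]dt+\sum_{j=1}^d\big[B_ju_1+C_ju_2\big]dW_j,\qquad x(0)=1,
\end{equation}
with real $x,u_1,u_2$. We take $N_1=N_2=1$, and rescale the follower's cost at the end.

The construction is organized around the follower's expected marginal cost
\begin{equation}\label{m}
m(t)\triangleq\E\bigg[G_1x(T)+\int_t^TQ_1x\,ds\bigg],\qquad \dot m=-Q_1\E x.
\end{equation}
The leader determines $m$ through her commitment. She will be forced to start with $m$ close to $1$, and to pay tolls proportional to $m^2$ until she brings $m$ to zero at an exit. There is one exit for each pair $(S',U)$. Under the structure $(S,R)$ it is of use to her only when $S'=S$ and $U\subset R$. The exits are arranged by increasing $g$, so the first useful one is $(S,R)$ itself. By then she has paid about $g(S,R)$, and her passage costs the follower about $f(S,R)$.

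\subsection{The coefficients}

We use parameters $r\in(0,1)$ with $2r<\min g$, $\lambda>1$, $\e\in(0,1)$ and $\gamma\in(0,\e^2]$. They will be fixed in this order. Put $K=\exp(\e^{-4})$.

Time is divided into {\it stages} of length one. There are three kinds, and in each of them the coefficients and state weights that are not displayed vanish:
\begin{equation*}
\begin{aligned}
\sF(b,U)&:\quad dx=b\,u_1\Big(dt+\e^2\sum_{j\in U}dW_j\Big),\\
\sL(c,U)&:\quad dx=c\,u_2\Big(dt+\e^2\sum_{j\in U}dW_j\Big),\\
\sQ(\kappa,w)&:\quad dx=0,\quad Q_1=\kappa,\quad Q_2=w.
\end{aligned}
\end{equation*}
An empty $U$ is omitted. The increment of $x$ over a stage is called its {\it displacement}. Stages are joined into {\it blocks}, read from left to right:
\begin{equation*}
\begin{aligned}
{\rm Start}&:\quad\sF(1),\ \sQ(0,\e^{-1});\\
{\rm Toll}(w)&:\quad\sF(1),\ \sQ(0,w),\ \sL(\e^{-1}),\ \sQ(0,\e^{-1});\\
{\rm Exit}(U,\kappa,w)&:\quad\sL(\gamma^{-2},U),\ \sQ(\kappa,w),\ \sL(\gamma^{-2}),\ \sQ(0,\e^{-1});\\
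{\rm Switch}(j,\mu)&:\quad\sF(1,\{j\}),\ \sQ(\mu,\e),\ \sL(\sqrt\e),\ \sL(\e^{-1},\{j\}),\\
&\qquad\sQ(\mu^{-1},\e),\ \sF(1,\{j\}),\ \sF(\sqrt\e),\ \sQ(K,K^2/\e).
\end{aligned}
\end{equation*}
The purpose of a switch is to multiply $m$ by $\mu$ when the follower observes $W_j$, and to leave it unchanged otherwise.

List the structures as $(S_l,R_l)$, $1\leq l\leq\nu\triangleq4^d$, so that $g_l\triangleq g(S_l,R_l)$ is nondecreasing. Put $f_l=f(S_l,R_l)$ and
$$
t_0=0,\qquad t_l=g_l-2r\quad(1\leq l\leq\nu),\qquad t_{\nu+1}=t_\nu+\Delta.
$$
The game depends also on a point $(h,\pi)$ of the box
\begin{equation}\label{box}
f_l/2\leq h_l\leq2f_l,\qquad r\leq\pi_l\leq3r,\qquad1\leq l\leq\nu.
\end{equation}
Set $\theta_l=\lambda^{-|S_l|}$ and $\kappa_l=\gamma\theta_l^2/h_l$. Set $\mu_{lj}=\lambda^{-1}$ for $j\in S_l$ and $\mu_{lj}=\lambda$ for $j\notin S_l$, so that
\begin{equation}\label{product}
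\prod_{j\in S}\mu_{lj}=\theta_l\,\lambda^{|S\triangle S_l|}.
\end{equation}
{\it Round $l$} is the sequence of blocks
$$
{\rm Toll}(t_l-t_{l-1}),\quad\big({\rm Switch}(j,\mu_{lj})\big)_{j=1}^d,\quad{\rm Exit}\big(R_l,\kappa_l,\pi_l\kappa_l^2/\theta_l^2\big),\quad\big({\rm Switch}(j,\mu_{lj}^{-1})\big)_{j=1}^d.
$$
The game consists of Start, the rounds $1,\dots,\nu$, the block ${\rm Toll}(t_{\nu+1}-t_\nu)$, and a last stage $\sF(1)$. The terminal weights are $G_1=K^2$ and $G_2=\e$.

Let $Y_l$ be the value of $\kappa_lx/\theta_l$ in the second stage of exit $l$. In that stage,
\begin{equation}\label{exit}
m\mbox{ falls by }\theta_l\E Y_l,\qquad\mbox{the leader pays }\pi_l\E Y_l^2,\qquad\mbox{the follower pays }\gamma^{-1}h_l\E Y_l^2.
\end{equation}

From now on the actual structure is $(S,R)=(S_k,R_k)$, and $\hat\xi(t)=\E[\xi(t)|\G^S_t]$. The constants in $O(\cdot)$ depend only on $d,f,g,r,\lambda$. In particular, all estimates are uniform in $k$, $\gamma$ and $(h,\pi)$.

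\subsection{Problem of the follower}

For any control of the leader, define $q$ and $z_j$ by
$$
q(t)=\E\bigg[G_1x(T)+\int_t^TQ_1x\,ds\,\bigg|\,\mathcal F_t\bigg],\qquad dq=-Q_1x\,dt+\sum_{j=1}^dz_jdW_j.
$$
Thus $m=\E q$. By It\^o's formula, the derivative of $J_1$ in a direction $v\in\mathcal U_1^S$ is $2\E\int_0^T(u_1+B_0q+\sum_{j=1}^dB_jz_j)v\,dt$. The best response therefore satisfies
\begin{equation}\label{foc}
u_1=-B_0\hat q-\sum_{j=1}^dB_j\hat z_j.
\end{equation}

We need the response explicitly for one class of controls. Call $u_2$ {\it simple} if it is a deterministic constant on each stage except the third stage of exit $k$, where it is constant in time and cancels the displacement $D$ of the first stage of that exit. This is admissible because $R_k=R$.

Let $x^\circ$ be the state obtained when $u_2$ is replaced by zero on exit $k$, and let $u_2^\circ$ be this modified control. Then $x=x^\circ$ outside exit $k$. Since $D$ is independent of the value $x^\circ_k$ of $x^\circ$ on that exit, the excursion adds $2\kappa_k\E D\,\E x^\circ_k+\kappa_k\E D^2$ to $J_1$.

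Write
$$
\bar x=\E x^\circ,\qquad x'=\hat x^\circ-\bar x,\qquad x''=x^\circ-\hat x^\circ,\qquad\bar u=\E u_1,\qquad u'=u_1-\bar u,
$$
and put $\sigma_j=B_j\bar u+C_ju_2^\circ$. The three parts of $x^\circ$ are orthogonal, and
\begin{equation}\label{parts}
dx'=B_0u'dt+\sum_{j\in S}(\sigma_j+B_ju')dW_j,\qquad dx''=\sum_{j\notin S}(\sigma_j+B_ju')dW_j.
\end{equation}
Let $H(t)=G_1+\int_t^TQ_1ds$, and let $P$ solve the Riccati equation
\begin{equation}\label{riccati}
\dot P+Q_1-\frac{B_0^2P^2}{\overline N}=0,\quad P(T)=G_1,\qquad\overline N\triangleq1+P\sum_{j\in S}B_j^2+H\sum_{j\notin S}B_j^2.
\end{equation}
The solution exists on $[0,T]$ because $0<P\leq H$. Apply It\^o's formula to $Px'^2+Hx''^2$. As $B_jC_j\equiv0$, we find that, up to terms independent of $u_1$,
$$
J_1=G_1\bar x(T)^2+\int_0^T\big(Q_1\bar x^2+\overline N\bar u^2\big)dt+2\kappa_k\E D\,\E x_k^\circ+\E\int_0^T\overline N\Big(u'+\frac{B_0Px'}{\overline N}\Big)^2dt.
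$$
The part involving $\bar u$ is a strictly convex deterministic problem. Consequently, if $(\bar x,m)$ solves
\begin{equation}\label{bvp}
\dot{\bar x}=-\frac{B_0^2}{\overline N}\,m+C_0u_2^\circ,\qquad\dot m=-Q_1\E x,\qquad\bar x(0)=1,\qquad m(T)=G_1\bar x(T),
\end{equation}
then the follower's response is
\begin{equation}\label{response}
u_1=-B_0(m+Px')/\overline N.
\end{equation}
In (\ref{bvp}), $\E x$ stands for $\bar x+\E D$ in the second stage of exit $k$, and for $\bar x$ in all other $\sQ$-stages.

An $\sF$-stage thus moves the mean by $-\beta m$, where $\beta=\int B_0^2/\overline N\,dt$ over the stage. For $\sF(b)$ we have $\beta=b^2$. On the seventh stage of a switch, $1/P$ has derivative $-\e$. Hence $P\leq1/\e$ at the beginning of that stage, and $P=O(1/\e)$ on the first six stages. At the end of the seventh stage, $P\geq K$. For the two stages $\sF(1,\{j\})$ it follows that
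\begin{equation}\label{beta}
\beta=1+O(\e^3)\quad\mbox{if }j\in S,\qquad\qquad\overline N\geq\e^4K^2,\ \ \beta\leq\e^{-4}K^{-2}\quad\mbox{if }j\notin S.
\end{equation}

\noindent{\bf Remark 3.1}\quad In (\ref{riccati}) an unobserved noise carries the weight $H$. In equation (2.16) of the arXiv version of \cite{SWX} it carries the Riccati solution itself, because the ansatz (2.7) there has no $dW_2$ term. The distinction matters. For $dx=u_1(dt+dW_2)$ on $[0,1]$, with $x_0=N_1=G_1=1$, $Q_1=0$ and $2\notin S$, the cost is $2\E\int_0^1u_1^2dt+\E(1+\int_0^1u_1dt)^2$. Its minimizer is $u_1=-1/3$, as (\ref{response}) gives. We do not use the feedback formulas of \cite{SWX}.

\subsection{Problem of the leader}

We estimate both equilibrium costs in three steps, and remove the errors in a fourth.

\vspace{1mm}
{\bf Step 1.}\quad{\it An upper bound for the leader.} We construct a simple control together with a solution of (\ref{bvp}), moving forward from $m(0)=1$. The block Start brings $\bar x$ to $0$. Before exit $k$, the leader makes $\bar x$ vanish at the end of every block, as follows.

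In a toll she makes the displacement $m$ in the third stage, and $m$ does not change. In the exits $l<k$ she does nothing. In ${\rm Switch}(j,\mu)$, let $\beta_1,\beta_2$ be the values of $\beta$ for the first and sixth stages. She makes the mean displacement $\beta_1m+(\beta_2+\e)m'$, where $m$ is the entering value and
$$
m'=\frac{1+\mu\beta_1}{1+\mu^{-1}(\beta_2+\e)}\,m.
$$
Substitution in (\ref{bvp}) shows that the switch ends with $\bar x=0$ and with the value $m'$. If $j\in S$, she uses the fourth stage. By (\ref{beta}), $m'=\mu m(1+O(\e))$, and her control cost is $O(\e^2)$. If $j\notin S$, she uses the third stage. Then $m'=m(1+O(\e))$, the displacement is $O(\e)$, and her control cost is $O(\e)$.

Thus $m=1+O(\e)$ at the tolls $1,\dots,k$. By (\ref{product}), $m=\theta_k(1+O(\e))$ on entering exit $k$. There she chooses $\E D=m/\kappa_k$, at a control cost $O(\gamma^2)$. Afterwards she does nothing and $\bar x=m=0$, so the terminal condition in (\ref{bvp}) holds.

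It remains to bound the fluctuations. By (\ref{parts}) and (\ref{response}),
$$
\frac{d}{dt}\E x'^2=-\frac{B_0^2P}{\overline N}\Big(2-\frac{P\sum_{j\in S}B_j^2}{\overline N}\Big)\E x'^2+\sum_{j\in S}\sigma_j^2\leq\sum_{j\in S}\sigma_j^2=O(\e^4).
$$
Hence $\E x'^2=O(\e^4)$ on $[0,T]$. The product $Px'$ is constant during the seventh stage of a switch. The bounds on $P$ at the two ends of that stage give $K^2\E x'^2=O(\e^2)$ in the eighth stage. All state weights of the leader outside these eighth stages are $O(1/\e)$. So $x'$ contributes $O(\e)$ to her cost.

The process $x''$ moves only in the stages $\sF(1,\{j\})$ with $j\notin S$. There $\|u_1\|=O(\e^{-4}K^{-2})$, by (\ref{response}) and (\ref{beta}). Hence $\E x''^2=O(\e^{-4}K^{-4})$, and $x''$ contributes $O(\e^{-5}K^{-2})=O(\e)$.

Finally, the mean state contributes $t_k+O(\e)$ in the tolls and $O(\e)$ in the switches, while $\E Y_k^2=1+O(\e)$. We conclude that
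\begin{equation}\label{upper}
V_2(S_k,R_k)\leq t_k+\pi_k+O(\e).
\end{equation}

{\bf Step 2.}\quad{\it The effect of each block in equilibrium.} All processes now refer to the equilibrium, in which the leader's control need not be simple. We write $a\approx b$ for $a-b=O(\sqrt\e)$.

By (\ref{upper}), every term of the leader's cost is $O(1)$. This gives the following bounds:
\begin{equation}\label{apriori}
\left\{
\begin{aligned}
&\|x\|=O(\sqrt\e)\ \mbox{at the end of every block},\\
&K\|x\|=O(\sqrt\e)\ \mbox{at the end of every switch},\\
&\|x\|=O(\e^{-1/2})\ \mbox{in the second and fifth stages of a switch, and at }T,\\
&\|Y_l\|=O(1)\ \mbox{for every }l.
\end{aligned}
\right.
\end{equation}
In particular, $\int_0^TQ_1\|x\|dt=O(\e^{-1/2})$. On the last stage $\hat q$ is a $\G^S_t$-martingale and $u_1=-\hat q$. Therefore $\hat q(T-1)=\E[x(T-1)-x(T)|\G^S_{T-1}]$. For $t\leq T-1$ we obtain
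\begin{equation}\label{qhat}
|m(t)|\leq\|\hat q(t)\|\leq\|\hat q(T-1)\|+\int_0^TQ_1\|x\|ds=O(\e^{-1/2}).
\end{equation}

By (\ref{foc}), the mean displacement of $\sF(b)$ is $-b^2m$. Applied to Start, this gives $m(0)\approx1$. A toll leaves $m$ unchanged, and $\E x\approx-m$ in its second stage. In a switch, the seventh stage has mean displacement $\approx0$, and the eighth stage changes $m$ by $O(\sqrt\e)$. Let $m$ and $m'$ be the values on entering and leaving ${\rm Switch}(j,\mu)$.

{\it A switch with $j\in S$.} Let $[s,s+1]$ be its first or sixth stage, and put $\xi=W_j(s+1)-W_j(s)$. Since $\xi$ is $\G^S_{s+1}$-measurable, (\ref{foc}) and (\ref{qhat}) show that the mean displacement is
$$
-m(s)-\e^2\E\int_s^{s+1}z_jdt=-m(s)-\e^2\E[\xi\,\hat q(s+1)]\approx-m(s).
$$
The mean state is $\approx0$ at both ends of the switch. It is therefore $\approx-m$ in the second stage and $\approx m'$ in the fifth. By (\ref{m}), $m'\approx m+\mu m-\mu^{-1}m'$, that is, $m'\approx\mu m$.

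{\it A switch with $j\notin S$.} Consider its fourth or sixth stage. The displacement has the form $D=\int v\,(dt+\e^2dW_j)$, with $v$ adapted and square integrable. Let $\xi$ be the increment of $W_j$ over this stage, and put
$$
Z=\exp\big(-\e^{-2}\xi-\tfrac12\e^{-4}\big).
$$
Then $\E Z=1$, $\E Z^2=K$, and It\^o's product rule gives $\E[ZD]=0$. The state at the beginning of the stage is independent of $\xi$. So are all later displacements in the switch: they are made by the follower, and depend only on the $W_i$, $i\in S$, and on later increments of $W_j$. If $x_{\rm end}$ is the state at the end of the switch, we get from (\ref{apriori})
$$
|\E D|=\big|\E[(1-Z)x_{\rm end}]\big|\leq\sqrt K\,\|x_{\rm end}\|=O(\sqrt\e).
$$
The third stage also has mean displacement $O(\sqrt\e)$, because the leader's control cost is $O(1)$. Going backward from the end of the switch, we find $\E x\approx0$ in the fifth and second stages. Hence $m'\approx m$.

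{\it An exit with $R_l\not\subset R$.} Take $j\in R_l\setminus R$. Let $D$ be the displacement and $\xi$ the increment of $W_j$ in the first stage, and let $x_{\rm end}$ be the state at the end of the exit. Only the leader acts in this block, and her control is independent of $W_j$. Thus $\E[\xi x_{\rm end}]=\e^2\E D$, and $\E D=O(\e^{-3/2})$. Since $\kappa_l=O(\gamma)$ and $\gamma\leq\e^2$,
\begin{equation}\label{closed}
\E Y_l\approx0\quad\mbox{if }R_l\not\subset R.
\end{equation}

Let $e_l$ be the value of $-\E x$ in the second stage of toll $l$, for $1\leq l\leq\nu+1$. The preceding facts, together with (\ref{product}) and (\ref{exit}), yield
\begin{equation}\label{recursion}
e_1\approx1,\qquad e_{l+1}\approx e_l-\lambda^{-|S\triangle S_l|}\,\E Y_l.
\end{equation}

{\bf Step 3.}\quad{\it The two equilibrium costs.} In this step $c_*$ denotes constants that depend only on $d,f,g$. Given $r$, fix $\lambda$ so large that
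$$
\nu\lambda^{-1}\sqrt{(g_\nu+2)/r}\leq r^2/2.
$$
For small $\e$, (\ref{upper}) gives $V_2\leq t_k+\pi_k+r^2\leq g_\nu+2$, and hence $|\E Y_l|\leq\sqrt{(g_\nu+2)/r}$. All exits with $S_l\neq S$ therefore contribute at most $r^2/2$ in total to (\ref{recursion}). Now fix $\e$ so small that, in addition, the errors in (\ref{closed}) and (\ref{recursion}) add up to at most $r^2/2$.

Let $k'\leq\nu+1$ be the first index with $t_{k'}\geq t_k+\Delta$. By (\ref{gap}), every $l<k'$ other than $k$ satisfies $S_l\neq S$ or $R_l\not\subset R$. With $y=\E Y_k$, we obtain
$$
|e_l-1|\leq r^2\quad(l\leq k),\qquad\qquad|e_l-(1-y)|\leq r^2\quad(k<l\leq k').
$$
Toll $l$ costs the leader at least $(t_l-t_{l-1})e_l^2$. Adding the costs of the exits gives
$$
V_2\geq t_k+\frac\Delta2(1-y)^2+\sum_{l=1}^\nu\pi_l\E Y_l^2-c_*r^2.
$$
We have $\E Y_k^2=1-2(1-y)+\E(Y_k-1)^2$, and $\frac\Delta2(1-y)^2-2\pi_k(1-y)\geq-2\pi_k^2/\Delta$. Therefore
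$$
V_2\geq t_k+\pi_k+r\Big[\E(Y_k-1)^2+\sum_{l\neq k}\E Y_l^2\Big]-c_*r^2.
$$
Comparison with the upper bound proves that
\begin{equation}\label{leader}
\big|V_2(S_k,R_k)-t_k-\pi_k\big|\leq c_*r^2,\qquad\E(Y_k-1)^2+\sum_{l\neq k}\E Y_l^2\leq c_*r.
\end{equation}

By (\ref{exit}), the follower pays $\gamma^{-1}\sum_lh_l\E Y_l^2$ in the exits. His other state costs are bounded independently of $\gamma$, by (\ref{apriori}). The same bounds show that $G_1|x(T)|+\int_0^TQ_1|x|dt$ is bounded in $L^2$ independently of $\gamma$. This bounds $q$ and the $z_j$ in $L^2$, and hence bounds his control cost through (\ref{foc}). Since $\e$ is already fixed, we can now fix $\gamma$ so small that (\ref{leader}) implies
\begin{equation}\label{follower}
\big|\gamma V_1(S_k,R_k)-h_k\big|\leq c_*\sqrt r.
\end{equation}

{\bf Step 4.}\quad{\it Exact values.} The estimates (\ref{leader}) and (\ref{follower}) hold for every $k$ and every point of the box (\ref{box}). Consider the map
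$$
(h,\pi)\longmapsto\Big(h_k+f_k-\gamma V_1(S_k,R_k),\ \ \pi_k+g_k-V_2(S_k,R_k)\Big)_{k=1}^\nu.
$$
It is continuous by Lemma 2.1(ii). Its components lie within $c_*\sqrt r$ of $f_k$ and within $c_*r^2$ of $2r$, respectively. Since $c_*$ does not depend on $r$, we may choose $r$ at the outset so that $c_*\sqrt r\leq\frac12\min f$ and $c_*r\leq1$. The map then sends the box into itself, and Brouwer's theorem provides a fixed point. At this point $\gamma V_1=f$ and $V_2=g$.

Multiplying $Q_1,N_1,G_1$ by $\gamma$ does not change any equilibrium, and we arrive at our second theorem.

\vspace{1mm}
\noindent{\bf Theorem 3.1}\quad{\it Let $f,g$ be positive functions on the information structures, with $g(S,R)>g(S,R')$ whenever $R\subsetneq R'$. Then there is a game of the form (\ref{scalar}) satisfying {\bf (A1.1)}, with scalar state, scalar controls and piecewise constant coefficients and weights, such that
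$$
V_1(S,R)=f(S,R),\qquad V_2(S,R)=g(S,R)\qquad\mbox{for all }S,R\subset[d].
$$}

In particular, the tables of these scalar games are dense in the set of all cost tables. The closure of either set consists of all nonnegative pairs satisfying (C1). To see this, add $\delta$ to $f$ and $\delta(d+1-|R|)$ to $g$, and let $\delta\downarrow0$.

\section{The choice of information in a principal-agent problem}

The principal-agent model of \cite{SWX} has additive noise. We therefore first consider the state equation
\begin{equation}\label{additive}
dx=\big[A_0x+B_0u_1+C_0u_2\big]dt+\sum_{j=1}^d\sigma_j(t)dW_j,
\end{equation}
with bounded deterministic $\sigma_j$ and with costs satisfying (A1.1). It takes the form (\ref{state}) after a constant coordinate is added to the state.

Split each control into its mean, its components in the first chaoses of the individual $W_j$, and a remainder. The state splits in the same way, and the parts are orthogonal. So Lemma 2.1(iii) applies, and the remainder vanishes in equilibrium. The game for the means does not depend on $(S,R)$. In the game attached to $W_j$, a player has all adapted controls in that chaos if he or she observes $W_j$, and only the zero control otherwise. This proves the next statement.

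\vspace{1mm}
\noindent{\bf Proposition 4.1}\quad{\it For the state equation (\ref{additive}) there are constants $v_i$ and functions $v_{ij}$ on $\{0,1\}^2$ such that
$$
V_i(S,R)=v_i+\sum_{j=1}^dv_{ij}\big({\bf 1}_{j\in S},{\bf 1}_{j\in R}\big),\qquad i=1,2.
$$}

With additive noise, then, the disclosure of each noise can be evaluated separately. Once the efforts enter the diffusion, as in Example 1.1, this is no longer so.

Suppose that before the game the agent chooses $S$ and the principal chooses $R$. The choices are simultaneous, binding and then made public, and the principal pays a fee $c>0$ for each noise she observes. This {\it acquisition game} is the $2^d\times2^d$ bimatrix game with costs $V_1(S,R)$ and $V_2(S,R)+c|R|$.

\vspace{1mm}
\noindent{\bf Corollary 4.1}\quad{\it Consider scalar games (\ref{scalar}) satisfying {\bf (A1.1)}, with piecewise constant coefficients and weights.

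(i) Let $d=3$, $S^*=\{1,3\}$, $R^*=\{2,3\}$ and $L>1$. There is a game in which every change from $(S^*,R^*)$ multiplies the agent's cost by $L$, and every change with $S\neq S^*$ also multiplies the principal's cost by at least $L$. In particular, this applies to pooling all information.

(ii) The inequality $V_2(S,R)\leq V_2(S',R')$ holds in all these games if and only if $S=S'$ and $R\supset R'$. The inequality $V_1(S,R)\leq V_1(S',R')$ holds in all of them if and only if $(S,R)=(S',R')$.

(iii) For any fee $c>0$, every $2^d\times2^d$ bimatrix game is an acquisition game, up to an increasing affine change of each player's cost.}

\vspace{1mm}
\noindent{\it Proof.}\quad In each case we apply Theorem 3.1.

For (i), let $f=1$ at $(S^*,R^*)$ and $f=L$ elsewhere. Let $g(S^*,R)=4-|R|$, and $g(S,R)=2L(4-|R|)$ for $S\neq S^*$.

In (ii), the assertion about $V_1$ holds because $f$ is arbitrary, and sufficiency for $V_2$ is (C1). For necessity, start with $g(\tilde S,\tilde R)=d+1-|\tilde R|$. If $S\neq S'$, add $(d+1){\bf 1}_{\tilde S=S}$. If $S=S'$ and $j\in R'\setminus R$, add $(d+1){\bf 1}_{j\notin\tilde R}$. In both cases $g(S,R)>g(S',R')$.

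For (iii), normalize the two given cost matrices $\phi,\psi$ so that their entries lie in $(0,c)$. Take $f=\phi$ and $g=\psi+c(d-|R|)$. Then $g$ is positive and strictly decreasing in $R$, and $g+c|R|=\psi+cd$. $\Box$
\vspace{1mm}

Part (i) answers the question raised in Example 1.1. The partial overlap can persist because neither party wishes to disclose the private noise, and both reject an exchange.

\section{Concluding remarks}

Under (A1.1), the positive cost tables of the Stackelberg game with overlapping information are exactly those satisfying (C1)--(C3). The only comparison of two structures that is valid in every game is that the leader's own information cannot hurt her. When this monotonicity is strict, one state suffices for any number of noises. In our construction the leader's commitment supplies the additional memory.

Some cases are not settled here. We have not characterized the tables with zero entries, and we do not know whether every positive table with ties in (C1) can be realized exactly by a scalar game. The scalar construction uses control dependent diffusions and coefficients of very different sizes. It would be interesting to determine the tables of scalar games with control independent diffusions, and the restrictions that appear when the coefficients and the horizon obey prescribed bounds.

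\end{document}
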